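\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\re}{Re}
\def\R{\mathbb{R}}
\def\T{\mathcal{T}}
\def\D{\mathcal{D}}
\def\A{\mathcal{A}}
\def\HH{\mathcal{H}}
\def\JJ{\mathcal{J}}
\def\RR{\mathcal{R}}
\def\NN{\mathcal{N}}
\def\la{\langle}
\def\ra{\rangle}

\begin{document}

\begin{center}
{\Large\bf Conditional Sinkhorn Barycenters with Negative Weights:\\[3pt] Global Convergence and a Sharp Transition}

\vspace{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Fr\'echet regression for multivariate distributions leads to barycenter problems in which some weights are negative. Fan and M\"uller compute such fits by adding an entropy penalty of strength $1/\lambda$ and running a Sinkhorn-type iteration designed for nonnegative weights. The objective can then be nonconvex, and the usual convergence theory does not apply. We determine when this procedure works, without structural assumptions on the responses. On a domain of diameter $D$, the exact worst-case threshold for uniqueness is $N\sinh^2(\lambda D^2/2)=1$, where $N$ is the total negative weight. In regression, cancellation permits much weaker penalties. For local linear fits with bandwidth $n^{-1/5}$ there is a sharp transition at $\lambda D^2=\frac25\log n$. Below it, with probability tending to one, the fit is unique and the undamped iteration converges to it geometrically from the standard starting point. Above it both properties can fail. For nearly log-concave responses the admissible range of $\lambda$ is polynomial in $n$. For fixed $\lambda$ the fits attain the rates of scalar regression in Kullback--Leibler divergence, and for growing $\lambda$ averaged iterates are consistent for the conditional Wasserstein barycenter whenever it is unique. For global fits we identify the predictor levels at which the same conclusions hold. The main tool is a dissipation inequality for Sinkhorn's algorithm with a moving marginal.\\

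\noindent KEY WORDS: Optimal Transport, Fr\'echet Regression, Signed Barycenter, Iterative Bregman Projections, Extrapolation, Phase Transition.
\end{abstract}

\section{Introduction}

Regression models for distributional responses are often based on the 2-Wasserstein distance $W_2$ and its barycenters \citep{ac}. Given predictors $X_i$ and distributions $\nu_i$, Fr\'echet regression \citep{pm} predicts the response at level $x$ by minimizing
\begin{equation}\label{wb}
\mu\mapsto\sum_{i=1}^n w_iW_2^2(\mu,\nu_i),\qquad \sum_{i=1}^nw_i=1,
\end{equation}
where the $w_i$ are least squares or local linear weights. At the boundary of the design and in extrapolation, a nonvanishing share of the weight is negative.

\citet{fm} developed this approach for multivariate distributions. Their theory requires the responses to be admissible deformations of one template, which makes the geometry flat. Their computations add an entropy penalty \citep{cuturi} and use a scaling algorithm \citep{peyre}. For barycenters, scaling takes the form of the iterative Bregman projections of \citet{ibp}. Fan and M\"uller observe that the algorithm copes with negative weights, but that the approximation fails when the penalty is too weak for the sample size. They also point to the lack of theory for penalized barycenters with negative weights.

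For nonnegative weights the penalized problem is strongly convex, and its computation and stability are well studied \citep{ibp,kroshnin,chizat}. Work on negative weights has concentrated on the unpenalized problem (\ref{wb}). Minimizers exist, and they are unique if only one weight is positive \citep{tvs}. In that case there are convex reformulations \citep{gnt1,gnt2}, on which the latter paper also builds a particle scheme for general weights. \citet{jz} give sufficient conditions for optimality and uniqueness in terms of dual potentials. Other recent approaches to regression use Gaussian or Gaussian copula structure \citep{nu,pg}. We know of no convergence result for iterative Bregman projections with negative weights. Convexity alone would not provide one, as the minimizer of a strictly convex objective can repel the iteration (Section \ref{ex1}).

We prove global convergence of this iteration and locate the penalty at which the guarantee ends. The responses may be arbitrary probability measures on a compact set, and the convergence bounds do not depend on the number of grid points. The key step is to regard each response as a separate Sinkhorn recursion, driven by the common sequence of barycenter iterates. Every such recursion satisfies a dissipation inequality, whatever the driving sequence. In regression, the signed average of these inequalities nearly retains its sign, even though the negative weights are not small. The strategy is borrowed from the stability theory of feedback systems \citep{popov}; see \citet{lrp} for its use in optimization.

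Section 2 defines the estimates and Section 3 treats the algorithm. Statistical consequences, including the sharp transition, are in Section 4. Section 5 contains the examples that establish sharpness, and Section 6 the proofs.

\section{Global and Local Sinkhorn Estimates}

Let $M\subset\R^d$ be compact with diameter $D>0$, and let $\Omega$ be the set of probability measures on $M$. Fix a reference measure $\omega\in\Omega$, such as the uniform distribution on a grid or on $M$. Candidate barycenters are identified with their densities with respect to $\omega$. For $\lambda>0$ and real weights with $\sum_iw_i=1$, put
\[
S(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\Big\{\lambda\int\|z-y\|^2d\pi+\KL(\pi|\mu\otimes\nu)\Big\},\qquad
F(\mu)=\KL(\mu|\omega)+\sum_{i=1}^nw_iS(\mu,\nu_i),
\]
where $\Pi(\mu,\nu)$ is the set of couplings. On a grid, $F/\lambda$ differs from the objective of \citet{fm} by a constant.

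For a scalar predictor, the \emph{global fit} at $x$ uses $w_i=n^{-1}\{1+(X_i-\bar X)(x-\bar X)/\hat\sigma^2\}$, where $\hat\sigma^2$ is the empirical variance. The \emph{local fit} with kernel $K$ and bandwidth $h$ uses
\[
w_i=\frac{K_h(X_i-x)\{\hat m_2-\hat m_1(X_i-x)\}}{n(\hat m_0\hat m_2-\hat m_1^2)},\qquad \hat m_j=\frac1n\sum_iK_h(X_i-x)(X_i-x)^j.
\]

We write $\la f,\mu\ra=\int f\,d\mu$, $\osc f=\sup f-\inf f$, and
\[
\Delta=\max(1,2\lambda D^2),\qquad N=\sum_i\max(-w_i,0),\qquad J(\mu,\mu')=\KL(\mu|\mu')+\KL(\mu'|\mu).
\]
With $G(z,y)=e^{-\lambda\|z-y\|^2}$, a \emph{transform} is a function on $M$ of the form
\[
\T_\beta g(z)=-\log\int G(z,y)e^{g(y)}\beta(dy),\qquad \beta\in\Omega,\quad g\in C(M).
\]

The following facts are standard \citep{feydy,nutz}. For $\mu,\nu\in\Omega$ there are potentials $\varphi=\varphi^\mu_\nu$ and $g=g^\mu_\nu$, unique up to opposite constants, with $\varphi=\T_\nu g$ and $g=\T_\mu\varphi$. The optimal coupling $\pi^\mu_\nu$ has density $\gamma(z,y)=e^{\varphi(z)+g(y)}G(z,y)$ with respect to $\mu\otimes\nu$. The function $S(\cdot,\nu)$ is weakly continuous with first variation $\varphi^\mu_\nu$. Consequently $F$ has a minimizer, and every minimizer is \emph{stationary}, meaning that
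\[
\mu\propto\exp\Big(-\sum_iw_i\varphi^\mu_{\nu_i}\Big).
\]

Let $\Omega_0\subset\Omega$ be a Borel set that contains all responses. It enters our results through one number.

\begin{defi}[Relaxation time]
$L$ is the smallest constant $L\ge1$ such that
\[
\Var u(Z)\le L\,E\Var(u(Z)|Y),\qquad (Z,Y)\sim\pi^\mu_\nu,
\]
for all $\mu\in\Omega$, $\nu\in\Omega_0$ and $u\in L^2(\mu)$.
\end{defi}

Equivalently, the operator $Q^\mu_\nu u=E\{E(u(Z)|Y)|Z\}$ has spectrum in $[0,1-1/L]$ on the space $L^2_0(\mu)$ of centered functions. We sometimes use the following condition, which covers truncated Gaussians and densities bounded above and below on convex sets.

\medskip
\noindent (LC) There is $\Gamma<\infty$ such that each $\nu\in\Omega_0$ has a Lebesgue density that is the product of a log-concave function and a function with values in $[1,\Gamma]$.

\begin{prop}[Bounds on the relaxation time]\label{pL}
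One always has $L\le\cosh^2(\lambda D^2/2)\le e^{\lambda D^2}$. Under (LC), $L\le1+e\Gamma\Delta$.
\end{prop}

These bounds are not new. The first comes from the theorem of \citet{birkhoff}, applied to matrix scaling by \citet{fl}. The argument for the second is that of \citet{cdv}.

\section{Computational Considerations}

The iteration starts from unit scalings, that is $g_i^0=\T_\omega0$, and repeats for $k\ge1$
\begin{equation}\label{ibp}
\varphi_i^k=\T_{\nu_i}g_i^{k-1},\qquad \mu^k\propto\exp\Big(-\sum_iw_i\varphi_i^k\Big),\qquad g_i^k=\T_{\mu^k}\varphi_i^k .
\end{equation}
Its fixed points, with potentials taken modulo constants, correspond to the stationary points of $F$. We call the fit \emph{well behaved} if $F$ has exactly one stationary point $\hat\mu$, which is then its unique minimizer, and
\begin{equation}\label{geo}
J(\mu^k,\hat\mu)\le C\Delta^2\exp\Big(-\frac{k}{48L\Delta}\Big)\qquad\text{for all }k\ge1 .
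\end{equation}
Throughout, $c$ and $C$ denote positive constants that depend at most on $d$ and on the bound $B$ in conditions (WT) and (AP) below. In the first theorem they are absolute.

\begin{thm}[Arbitrary weights and responses]\label{tdet}
\
\begin{enumerate}
\item[(i)] If $N(L-1)<1$, then $F$ has exactly one stationary point, and the corresponding fixed point of (\ref{ibp}) is locally attracting. This holds for all responses when $N\sinh^2(\lambda D^2/2)<1$.
\item[(ii)] If $N\sinh^2(\lambda D^2/2)>1$, there are a domain of diameter $D$, a reference measure and responses for which $F$ has several minimizers and all iterates equal a strict local maximizer of $F$.
\item[(iii)] If $NL\Delta^3\le c$, the fit is well behaved.
\end{enumerate}
\end{thm}

As $N\to0$, the worst-case thresholds for uniqueness and for global convergence are therefore both $\lambda D^2=(1+o(1))\log(1/N)$. In regression $N$ need not be small. What helps there is that positively and negatively weighted responses come from nearly the same law. We formalize this for nonrandom weights, with constants $B\ge1$ and $0<\delta\le1$.

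\medskip
\noindent (WT) $\sum_iw_i=1$, $\sum_i|w_i|\le B$ and $\max_i|w_i|\le\delta^2$.

\medskip
\noindent (AP) The $\nu_i$ are independent with laws $P_i$ on $\Omega_0$. There is a probability measure $P$ on $\Omega_0$ such that, in total variation norm,
\[
\Big\|\sum_iw_iP_i-P\Big\|\le\delta,\qquad \Big\|\Big(\sum_i|w_i|P_i-BP\Big)_+\Big\|\le\delta .
\]

\begin{thm}[Global convergence with substantial negative weights]\label{tmain}
Assume (WT) and (AP). If $\delta L\Delta^{d+3}\le c$, then the fit is well behaved with probability at least $1-2e^{-1/\delta}$.
\end{thm}

The total negative weight may be as large as $(B-1)/2$ here. Its role in Theorem \ref{tdet} is taken over by $\delta$, which will be the statistical error of the corresponding scalar regression.

\section{Convergence of Conditional Sinkhorn Barycenter Estimates}

Let $\mu_P$ be the unique minimizer of $\KL(\mu|\omega)+\int S(\mu,\nu)P(d\nu)$, and let $\bar\mu^T=T^{-1}\sum_{k=1}^T\mu^k$. The next result does not involve $L$, so it also applies where the fit is not unique.

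\begin{thm}[Accuracy of fixed points and of iterates]\label{tacc}
Assume (WT) and (AP). For all $\lambda>0$, $T\ge1$ and $t>0$, each of the following holds with probability at least $1-e^{-t}$:
\begin{align}
J(\hat\mu,\mu_P)&\le C\delta^2\Delta^2(\Delta^{2d+1}+t)\qquad\text{for every stationary point }\hat\mu,\label{acc1}\\
J(\bar\mu^T,\mu_P)&\le C\Delta^2/T+C\delta^2\Delta^4(T\Delta^{2d+1}+t).\label{acc2}
\end{align}
\end{thm}

Now let $(X_i,\nu_i)$ be independent copies of $(X,\nu)$, and allow $\lambda$ and $\omega$ to depend on $n$. The following are versions of the design and kernel conditions of \citet{fm}. Their conditions on deformations and on smoothness of the response densities are not needed.

\medskip
\noindent (CD) $X$ takes values in $[0,1]$ and has a continuous positive density there. The law of $\nu$ given $X=x$ is $p(x,\nu)P_0(d\nu)$, where $P_0$ is the law of $\nu$. The function $p\ge0$ is defined for $x$ in an open interval containing $[0,1]$, and $p$, $\partial_xp$ and $\partial_x^2p$ are uniformly bounded.

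\medskip
\noindent (KN) $K$ is a bounded symmetric density supported on $[-1,1]$, and $h=n^{-1/5}$.

\begin{thm}[Sharp transition for local fits]\label{tloc}
Assume (CD) and (KN). Fix $x\in[0,1]$ and $\epsilon>0$, and let $P$ be the law of $\nu$ given $X=x$.
\begin{enumerate}
\item[(i)] If $\lambda D^2\le(\frac25-\epsilon)\log n$, the local fit is well behaved with probability tending to one. Under (LC) it suffices that $\lambda=o(n^{2/(5d+20)})$.
\item[(ii)] For each $D$ there are $M$, $\omega$ and a model satisfying (CD) such that, if $\lambda D^2\ge(\frac25+\epsilon)\log n$, the following holds at $x=0$ with probability tending to one: $F$ has several minimizers, and all iterates equal a strict local maximizer of $F$.
\item[(iii)] For any $\lambda$, $J(\hat\mu,\mu_P)=O_p(\Delta^{2d+3}n^{-4/5})$, uniformly over stationary points $\hat\mu$.
\end{enumerate}
\end{thm}

The example in (ii) has a two-point reference measure. Section \ref{ex2} shows that the order $\log n$ cannot be improved on fine square grids either.

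For global fits the relevant quantity is the inverse regression $E(X|\nu)$. Define
\[
q_x(\nu)=1+\frac{\{E(X|\nu)-EX\}(x-EX)}{\Var X}.
\]
The population version of the global objective integrates $S(\mu,\cdot)$ against $q_xP_0$.

\begin{thm}[Range of global interpolation and extrapolation]\label{tglob}
Assume (CD), and fix $x\in\R$ and $\epsilon>0$.
\begin{enumerate}
\item[(i)] Suppose $\operatorname{ess\,inf}q_x>0$, and let $P=q_xP_0$. The global fit is well behaved with probability tending to one if $\lambda D^2\le(\frac12-\epsilon)\log n$, or if (LC) holds and $\lambda=o(n^{1/(2d+8)})$. For any $\lambda$, $J(\hat\mu,\mu_P)=O_p(\Delta^{2d+3}n^{-1})$, uniformly over stationary points.
\item[(ii)] Suppose $E\max(-q_x(\nu),0)\cdot\sinh^2(\lambda D^2/2)>1$, with $\lambda$ fixed. Then there are a domain of diameter $D$, a reference measure and new responses $\nu_i'$, given by a fixed function of $\nu_i$, for which the global fit is not unique with probability tending to one.
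\end{enumerate}
\end{thm}

If $|E(X|\nu)-EX|\le a$, part (i) covers $|x-EX|<\Var(X)/a$. This interval extends far beyond the design when a single response carries little information about its predictor.

Finally we let the penalty and the grid spacing vanish together with $1/n$. In either model the unpenalized target is a minimizer over $\Omega$ of $V(\mu)=\int W_2^2(\mu,\nu)P(d\nu)$.

\begin{cor}[Convergence to the conditional Wasserstein barycenter]\label{cW}
Put $\delta_n=n^{-2/5}$ in the setting of Theorem \ref{tloc} and $\delta_n=n^{-1/2}$ in that of Theorem \ref{tglob}(i). Let $\omega$ be uniform on $m\ge2$ points that form an $r$-net of $M$. If $1\le\lambda\le\delta_n^{-1/(d+6)}$ and $T=\lceil\lambda^4\rceil$, then
\[
V(\bar\mu^T)-\min V=O_p(\lambda^{-1}\log m+r).
\]
If $\lambda^{-1}\log m+r\to0$ and $V$ has a unique minimizer, then $\bar\mu^T$ converges to it in $W_2$, in probability.
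\end{cor}

\section{Examples}

We use the second variation of $F$. If $\mu$ has a density bounded above and below and $u\in L^2_0(\mu)$ is bounded, then
\begin{equation}\label{hess}
\frac{d^2}{dt^2}F((1+tu)\mu)\Big|_{t=0}=\sum_iw_i\la u,(I-Q^\mu_{\nu_i})^{-1}u\ra_{L^2(\mu)} .
\end{equation}
Indeed, the potentials are differentiable in $t$ \citep{cl}. Their defining equations give $\dot\varphi=-E(\dot g|Z)$ and $\dot g=-E(u+\dot\varphi|Y)$, so that $u+\dot\varphi=(I-Q)^{-1}u$ modulo constants.

\subsection{A two-point grid}\label{ex1}

Let $M$ be a segment of length $D$ and $\omega$ the uniform law on its endpoints. Give total weight $1+N$ to the point mass $\nu^+$ at the midpoint and total weight $-N$ to $\nu^-=\omega$. Both $F$ and the iteration are invariant under reflection of the segment. Hence $\omega$ is stationary and $\mu^k=\omega$ for all $k$.

At $\mu=\omega$, the operator $Q$ is $0$ for $\nu^+$. For $\nu^-$ we have $Y=Z$ with probability $1/(1+e^{-\lambda D^2})$, so $Q=\tanh^2(\lambda D^2/2)$. For a unit vector $u$, (\ref{hess}) equals
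\[
1+N-N\cosh^2(\lambda D^2/2)=1-N\sinh^2(\lambda D^2/2).
\]
If this is negative, $\omega$ is a strict local maximizer, and every minimizer differs from its mirror image.

If instead $\nu^-$ has weight $1+N$ and $\nu^+$ has weight $-N$, then $F$ is strictly convex by (\ref{hess}). Yet the linearization (\ref{lin}) of the iteration has the eigenvalue $-N\tanh^2(\lambda D^2/2)$. For $N>1$ and large $\lambda$, the minimizer is an unstable fixed point.

\subsection{Fine grids in the plane}\label{ex2}

Let $\omega$ be uniform on the grid of spacing $1/k$ in $[-1,1]^2$, for an integer $k\ge10$. Take the uniform laws on $\{(\pm1,0)\}$, $\{(0,\pm1)\}$ and $\{-1,1\}^2$, with total weights $w_1$, $w_2$ and $-N$, where $w_j-N\in[0.4,0.6]$.

Suppose that $F$ has a unique minimizer $\mu$. It is invariant under both coordinate reflections, so each potential $g$ is constant on the support of its response. Stationarity gives
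\[
\mu(z)\propto\prod_{j=1}^2e^{-\lambda z_j^2}\cosh(2\lambda z_j)^{w_j-N}.
\]
Each factor is at most $e^{0.06\lambda}$ for $|z_j|\le0.05$ and at least $e^{0.12\lambda}/2$ for $z_j\in[0.4,0.6]$. Thus $\mu(|z_j|\le0.05)\le Ce^{-0.06\lambda}$.

Let $u=\operatorname{sign}(z_1z_2)$. For the first two responses $Qu=0$ by symmetry. For the third, given $Z=z$, the sign of $Y_j$ differs from that of $z_j$ with probability at most $e^{-4\lambda|z_j|}$. Therefore
\[
\la u,(I-Q)u\ra\le E\{u(Z)-Y_1Y_2\}^2\le Ce^{-0.06\lambda}.
\]
Since $\la u,(I-Q)^{-1}u\ra\ge\|u\|^4/\la u,(I-Q)u\ra$, the second variation is negative once $\lambda\ge C\log(1/N)$. For such $\lambda$ the minimizer cannot be unique.

In the local model, give the third response conditional probability $x^2/2$ and split the remainder equally between the other two. The calculation in Section \ref{ploc} shows that at $x=0$ the weight $N$ is of exact order $n^{-2/5}$, and similarly $w_j\to1/2$ in probability. Uniqueness thus fails with probability tending to one for $\lambda\ge C\log n$, however fine the grid.

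\section{Proofs and Auxiliary Results}

For a function $\psi$ of the response, write $\Lambda\psi=\sum_iw_i\psi(\nu_i)$ and $P\psi=\int\psi\,dP$. Its infimum and oscillation are taken over $\Omega_0$. Since $\Delta\ge1$ and $L\le e^\Delta$, factors $e^{C\Delta}$ absorb constants and powers of $\Delta$ and $L$. We use three elementary facts.

\medskip
\noindent (F1) The cross ratios $G(z,y)G(z',y')/\{G(z,y')G(z',y)\}$ are at most $e^{2\lambda D^2}$. Hence the difference of any two transforms has oscillation at most $\Delta$. The density $\gamma$ has the same cross ratios, and integrating over $(z',y')$ gives $e^{-\Delta}\le\gamma\le e^\Delta$. By the theorem of \citet{birkhoff}, $\T_\beta$ contracts the seminorm $\osc$ by the factor $\tau=\tanh(\lambda D^2/2)$.

\medskip
\noindent (F2) A random variable $\xi$ with oscillation at most $b$ satisfies
\[
\Var\xi/(2+b)\le\log Ee^\xi-E\xi\le b^2/8 .
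\]
The upper bound is Hoeffding's lemma. For the lower bound, normalize $Ee^\xi=1$, so that $|\xi|\le b$, and use $t^2\le(2+b)(e^t-1-t)$ for $t\ge-b$.

\medskip
\noindent (F3) If $\osc f\le b$, then
\[
\la f,\mu-\mu'\ra\le\tfrac12bJ(\mu,\mu')^{1/2},\qquad \la f,\mu-\mu'\ra\le b\KL(\mu|\mu')+\Var_{\mu'}(f)/b .
\]
The first bound follows from Pinsker's inequality. The second follows from the variational formula for $\KL$ and $e^t\le1+t+t^2$ for $|t|\le1$.

\subsection{Proof of Proposition \ref{pL}}

Up to sign, the two conditional expectations in $Q$ are derivatives of $\T_\mu$ and $\T_\nu$. So $Q$ contracts $\osc$ by $\tau^2$. It is compact and positive semidefinite, and eigenfunctions with nonzero eigenvalue are continuous. Hence $1-1/L\le\tau^2$, which is the first bound.

Under (LC), let $e^{-U}$ be the log-concave factor of $\nu$, and fix $z_0\in M$ and a bounded $u$. The law of $Z$ given $Y=y$ is proportional to $e^{2\lambda(z-z_0)\cdot y}\alpha(dz)$ for some measure $\alpha$. The function
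\[
\Phi_t(y)=\log\int e^{2\lambda(z-z_0)\cdot y+tu(z)}\alpha(dz)
\]
is jointly convex in $(t,y)$, and $\osc\Phi_0\le\Delta$ on $M$. Marginals of log-concave functions are log-concave \citep{prekopa}, so $t\mapsto-\log\int e^{-U-\Phi_t/\Delta}dy$ is convex. Its second derivative at $0$ gives
\[
\Var_{\nu'}E(u|Y)\le\Delta E_{\nu'}\Var(u|Y),\qquad \nu'\propto e^{-U-\Phi_0/\Delta}.
\]
The supremum of $d\nu/d\nu'$ is at most $e\Gamma$ times its infimum. The same inequality therefore holds under $\nu$ with constant $e\Gamma\Delta$. Adding $E_\nu\Var(u|Y)$ to both sides completes the proof. \qed

\subsection{A dissipation inequality}

Let $\D$ be the set of positive continuous probability densities $\mu$ such that $\osc(\log\mu+\varphi)\le B\Delta$ for every transform $\varphi$. When $\sum_i|w_i|\le B$, (F1) shows that $\D$ contains all iterates, all stationary points and $\mu_P$.

Take \emph{arbitrary} $\mu^*,\mu^1,\mu^2,\ldots\in\D$ and one response $\nu$. Run the driven recursion
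\begin{equation}\label{driven}
g^0=\T_\omega0,\qquad\varphi^k=\T_\nu g^{k-1},\qquad g^k=\T_{\mu^k}\varphi^k .
\end{equation}
Let $\varphi^*,g^*,\pi^*$ belong to the pair $(\mu^*,\nu)$, and take conditional expectations under $\pi^*$. Define $a^k=g^k-g^*$ for $k\ge0$, $u^0=-\log\mu^*-\varphi^*$, and for $k\ge1$
\[
v^k=\varphi^k-\varphi^*,\qquad u^k=\log(\mu^k/\mu^*)+v^k,\qquad J^k=J(\mu^k,\mu^*).
\]
For $k\ge0$ the recursion becomes
\begin{equation}\label{rel}
a^k=-\log E(e^{u^k}|Y),\qquad v^{k+1}=-\log E(e^{a^k}|Z).
\end{equation}
By Jensen's inequality, the following quantities are nonnegative:
\[
A^k=-\la u^k,\mu^*\ra-\la a^k,\nu\ra,\qquad R^k=-\la v^{k+1},\mu^*\ra-\la a^k,\nu\ra,\qquad \mathcal E^k=3\Delta A^k+\tfrac12\Var_\nu a^k .
\]
Since $A^0\le\osc u^0\le B\Delta$, we have $\mathcal E^0\le4B\Delta^2$.

\begin{lma}[Dissipation]\label{ldis}
For all $k\ge1$,
\[
s^k:=\la u^k+3\Delta(u^k-u^{k-1}),\,\mu^k-\mu^*\ra\ \ge\ J^k+R^{k-1}+\mathcal E^k-\mathcal E^{k-1}.
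\]
\end{lma}

\begin{proof}
Put $\xi=a^{k-1}-a^k$. By (\ref{rel}), $\pi^k=e^{u^k(z)+a^{k-1}(y)}\pi^*$ has marginals $\mu^k$ and $\nu^k=e^\xi\nu$. Also $e^{u^{k-1}(z)+a^{k-1}(y)}\pi^*$ is a probability measure, with first marginal $\tilde\mu=e^{u^{k-1}-u^k}\mu^k$. Hence $\la u^k-u^{k-1},\mu^k\ra=\KL(\mu^k|\tilde\mu)\ge0$, and the definition of $A^k$ gives
\begin{equation}\label{d1}
\la u^k-u^{k-1},\mu^k-\mu^*\ra\ge A^k-A^{k-1}+\KL(\nu|\nu^k).
\end{equation}
Next, $\la v^k,\mu^k\ra+\la a^{k-1},\nu^k\ra=\KL(\pi^k|\pi^*)-\KL(\mu^k|\mu^*)\ge0$. Therefore
\begin{equation}\label{d2}
\la u^k,\mu^k-\mu^*\ra\ge J^k+R^{k-1}-\la a^{k-1},\nu^k-\nu\ra .
\end{equation}
Let $\bar a=a^{k-1}-E_\nu a^{k-1}$. By (F1), $|\bar a|\le\Delta$ and $\osc\xi\le\Delta$. Moreover $E_\nu(e^\xi-1-\xi)=\KL(\nu|\nu^k)$. Using (F2) in the last step,
\begin{align*}
\la a^{k-1},\nu^k-\nu\ra&=E_\nu\bar a\xi+E_\nu\bar a(e^\xi-1-\xi)\\
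&\le\tfrac12(\Var_\nu a^{k-1}-\Var_\nu a^k+\Var_\nu\xi)+\Delta\KL(\nu|\nu^k)\\
&\le\tfrac12(\Var_\nu a^{k-1}-\Var_\nu a^k)+3\Delta\KL(\nu|\nu^k).
\end{align*}
Insert this in (\ref{d2}) and add $3\Delta$ times (\ref{d1}).
\end{proof}

Set $\rho=1+1/(12L\Delta)$, so that $\log\rho\ge1/(24L\Delta)$. For a horizon $T$ define
\[
\Psi(\nu)=\sum_{k=1}^T\rho^ks^k,\qquad \JJ=\sum_{k=1}^T\rho^kJ^k,\qquad \RR(\nu)=\sum_{k=1}^T\rho^kR^{k-1}.
\]
Note that $\JJ$ does not depend on $\nu$.

\begin{lma}[Two-sided bound]\label{ltwo}
For every $\nu\in\Omega_0$,
\[
\tfrac12\{\JJ+\RR(\nu)\}-8B\Delta^2\le\Psi(\nu)\le C(L\Delta^3\JJ+\Delta^2).
\]
\end{lma}

\begin{proof}
The two conditional expectations are adjoint, so the inequality defining $L$ also holds with $Z$ and $Y$ interchanged. Applying (F2) conditionally on $Z$ gives
\begin{equation}\label{vara}
\Var_\nu a^k\le L\,E\Var(a^k|Z)\le3L\Delta R^k .
\end{equation}
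For $k\ge1$ we have $A^k=\KL(\mu^*|\mu^k)+R^{k-1}-\KL(\nu|\nu^k)\le J^k+R^{k-1}$. Thus
\[
(\rho-1)\mathcal E^k\le\tfrac14(J^k+R^{k-1})+\tfrac18R^k .
\]
Summation by parts yields
\[
\sum_{k=1}^T\rho^k(\mathcal E^k-\mathcal E^{k-1})\ge-\rho\mathcal E^0-(\rho-1)\sum_{k=1}^{T-1}\rho^k\mathcal E^k\ge-8B\Delta^2-\tfrac12(\JJ+\RR).
\]
With Lemma \ref{ldis}, this proves the lower bound.

For the upper bound let $k\ge1$. Since $\osc\log(\mu^k/\mu^*)\le2B\Delta$, (F2) gives $\Var_{\mu^*}\log(\mu^k/\mu^*)\le4B\Delta J^k$. The function $-v^k-E(a^{k-1}|Z)$ takes values in $[0,\Delta]$ and has mean $R^{k-1}$. With (\ref{vara}) this gives $\Var_{\mu^*}v^k\le8L\Delta R^{k-1}$. Hence
\[
\Var_{\mu^*}u^k\le16BL\Delta(J^k+R^{k-1}),\qquad\osc u^k\le2B\Delta .
\]
Apply the second bound in (F3) to $u^k$ and $-u^{k-1}$ with $b=640BL\Delta^2$. For $k\ge2$,
\[
s^k\le7\Delta bJ^k+(\Delta/b)(4\Var_{\mu^*}u^k+3\Var_{\mu^*}u^{k-1}).
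\]
For $k=1$, bound the term containing $u^0$ by $3B\Delta^2$ instead. Summing and using $\rho\le2$,
\[
\Psi\le7\Delta b\JJ+\tfrac14(\JJ+\RR)+6B\Delta^2 .
\]
By the lower bound, $\frac14(\JJ+\RR)\le\frac12\Psi+4B\Delta^2$, and the claim follows.
\end{proof}

In the next two lemmas, $\mu^*$ is a stationary point of $F$ and the $\mu^k$ are the iterates (\ref{ibp}). A subscript $i$ refers to $\nu=\nu_i$, and $|v^k|=\max_i\osc v_i^k$.

\begin{lma}[Decay up to time $T$]\label{lclose}
Suppose $\Lambda\Psi\ge\inf\Psi-\theta\osc\Psi-1$, where $0\le\theta L\Delta^3\le c$. Then
\[
J^k\le C\Delta^2\rho^{-k}\quad(k\le T),\qquad |v^T|\le e^{C\Delta}\rho^{-T/2}.
\]
The constants depend only on $B$.
\end{lma}

\begin{proof}
By (\ref{ibp}) and stationarity, $\sum_iw_iu_i^k$ is a constant function for every $k\ge0$. Hence $\Lambda\Psi=0$. Lemma \ref{ltwo} now gives
\[
0\ge\tfrac12\JJ-C\theta L\Delta^3\JJ-C\Delta^2 .
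\]
For small $c$ this implies $\JJ\le C\Delta^2$, which is the first claim.

Lemma \ref{ltwo} then gives $\RR(\nu_i)\le CL\Delta^5$. By (\ref{vara}), $\Var_{\nu_i}a_i^{T-1}\le e^{C\Delta}\rho^{-T}$. Let $\bar a$ be the centered version of $a_i^{T-1}$. Since $|\bar a|\le\Delta$ and $\gamma\le e^\Delta$, we have $|\log E(e^{\bar a}|Z=z)|\le e^{3\Delta}E_{\nu_i}|\bar a|$ for all $z\in M$. The second claim follows from (\ref{rel}).
\end{proof}

\subsection{Local stability}

Put $Q_i=Q_{\nu_i}^{\mu^*}$. On the complexification of $L^2_0(\mu^*)$ define
\[
H(\zeta)=\sum_iw_i(I-\zeta Q_i)^{-1},\qquad|\zeta|\le\rho .
\]
As $\rho(1-1/L)\le1-1/(2L)$, each inverse exists and has norm at most $2L$.

\begin{lma}[Linearization]\label{llin}
Let $1<r\le\rho$ and $b\ge1$. Suppose $H(\zeta)$ has an inverse of norm at most $b$ for all $|\zeta|\le r$. Put $\Theta=be^{C\Delta}$. If $|v^T|\le(r-1)/\Theta^2$, then $|v^{T+k}|\le\Theta r^{-k}|v^T|$ for all $k\ge0$. This holds for any state $v^T$ from which the iteration is continued.
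\end{lma}

\begin{proof}
Work modulo constants. Then $u_i^k=v_i^k-\sum_jw_jv_j^k$. By (\ref{rel}) and the upper bound in (F2),
\begin{equation}\label{lin}
|v^{k+1}-\A v^k|\le C|v^k|^2,\qquad(\A v)_i=Q_i\Big(v_i-\sum_jw_jv_j\Big).
\end{equation}
To solve $(I-\zeta\A)v=f$, put $\ell=-\sum_jw_jv_j$. The equation is equivalent to
\[
v_i+\ell=(I-\zeta Q_i)^{-1}(f_i+\ell),\qquad H(\zeta)\ell=-\sum_iw_i(I-\zeta Q_i)^{-1}f_i .
\]
So in the norm $\max_i\|v_i\|_{L^2_0}$, the inverse $(I-\zeta\A)^{-1}$ exists and is bounded by $CbL^2$ for $|\zeta|\le r$. Cauchy's formula bounds $\A^k$ by $CbL^2r^{-k}$ in this norm.

By (F1), $\osc Q_iu\le2e^\Delta\|u\|_{L^2}$. Hence $|\A^kv|\le\Theta_0r^{-k}|v|$ with $\Theta_0=be^{C\Delta}$. The numbers $x_k=|v^{T+k}|$ therefore satisfy
\[
x_k\le\Theta_0r^{-k}x_0+C\Theta_0\sum_{j<k}r^{-(k-1-j)}x_j^2 .
\]
If $x_0\le c(r-1)/\Theta_0^2$, induction gives $x_k\le2\Theta_0r^{-k}x_0$. Take $\Theta$ to be a large constant multiple of $\Theta_0$.
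\end{proof}

\subsection{Proof of Theorem \ref{tdet}}

(i) The second variation (\ref{hess}) is at least $(1+N-NL)\|u\|^2$. Stationary densities are bounded above and below. On a segment joining two of them, $F$ would thus be strictly convex with zero derivative at both ends, which is impossible.

For local attraction put $\kappa=1-1/L$ and $\chi(\zeta)=1+\kappa(1-\zeta)/2$. For $q\in[0,\kappa]$, the function $\chi(\zeta)/(1-q\zeta)$ is constant or a M\"obius map with real coefficients. Its real part on the closed unit disc lies between its values at $\pm1$. These are $1/(1-q)$ and $(1+\kappa)/(1+q)$, both in $[1,L]$. By the spectral theorem,
\[
\re\la u,\chi(\zeta)H(\zeta)u\ra\ge(1+N-NL)\|u\|^2,\qquad|\zeta|\le1 .
\]
So $H$ is invertible on the closed unit disc, and by continuity on a slightly larger one. Lemma \ref{llin} applies. The last assertion of (i) follows from Proposition \ref{pL}.

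(ii) In Section \ref{ex1}, assign $\nu^-$ to the negative weights and $\nu^+$ to the others.

(iii) For $c\le1$, part (i) applies and we may take $B=3$. Every bounded $\psi$ satisfies $\Lambda\psi\ge\inf\psi-N\osc\psi$. Lemma \ref{lclose} therefore applies with $\theta=N$ for every $T$. \qed

\subsection{Concentration and covering numbers}

\begin{lma}[Approximate minimum principle]\label{lconc}
Assume (WT) and (AP). Let a class of bounded measurable functions on $\Omega_0$ be covered by $\NN$ balls of radius $\eta$ in the seminorm $\osc$. With probability at least $1-e^{-t}$, all its members satisfy
\[
\Lambda\psi\ge\inf\psi-\theta\osc\psi-(B+1+\theta)\eta,\qquad\theta=2\delta+(B+2)\delta^2(t+\log\NN).
\]
\end{lma}

\begin{proof}
Consider one function $\psi$. Since $\sum_iw_i=1$, we may assume $\inf\psi=0$. Put $U=\osc\psi$. The mean of $\Lambda\psi$ is at least $P\psi-\delta U$, and its centered summands are bounded by $\delta^2U$. Its variance is at most
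\[
\delta^2U\sum_i|w_i|P_i\psi\le\delta^2U(BP\psi+\delta U).
\]
By Bernstein's inequality, with probability at least $1-e^{-s}$,
\[
\Lambda\psi\ge P\psi-\delta U-(2s\delta^2UBP\psi)^{1/2}-(2s\delta^3U^2)^{1/2}-s\delta^2U .
\]
The first root is at most $P\psi+sB\delta^2U/2$, and the second is at most $\delta U+s\delta^2U/2$. Hence $\Lambda\psi\ge-\{2\delta+(B+2)s\delta^2\}U$. Apply this to the $\NN$ centers with $s=t+\log\NN$. Passing from a center to a member of its ball costs at most $(B+1+\theta)\eta$.
\end{proof}

Let $\HH$ be the set of functions that are holomorphic and bounded by $1$ on the open $D/(2\Delta)$-neighborhood of $M$ in $\mathbb C^d$. For a complex measure $\sigma$ on $M$, put $\|\sigma\|_\HH=\sup_{f\in\HH}|\la f,\sigma\ra|$. Part (a) below is the classical entropy estimate for analytic functions \citep{kt}, in dual form.

\begin{lma}[Dependence on the driving measures]\label{lcov}
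Fix $z_0\in M$.
\begin{enumerate}
\item[(a)] For $0<\eta\le1$, the complex measures of total variation at most $1$ can be covered by $\exp\{C\Delta^d\log^{d+1}(2/\eta)\}$ balls of radius $\eta$ in $\|\cdot\|_\HH$.
\item[(b)] If $\varphi$ is a transform, then $\varphi-\varphi(z_0)-\lambda\|\cdot-z_0\|^2$ extends to a member of $C\Delta\HH$. The functions $\gamma(\cdot,y)$ extend to members of $e^{C\Delta}\HH$.
\item[(c)] In the seminorm $\osc$, the potentials $\varphi^\mu_\nu,g^\mu_\nu$ are $e^{C\Delta}$-Lipschitz in $\mu$ for $\|\cdot\|_\HH$. The functions $\varphi^k$ in (\ref{driven}) are $e^{C\Delta}$-Lipschitz in $(\mu^j)_j$ for $\max_j\|\cdot\|_\HH$. These bounds are uniform in $\nu$ and $k$.
\end{enumerate}
\end{lma}

\begin{proof}
(a) Split $M$ into at most $C\Delta^d$ cells of diameter at most $D/(4\Delta)$. By Cauchy's estimate on complex lines, each $f\in\HH$ is within $2^{1-j}$ of a polynomial of degree less than $j$ on each cell. These piecewise polynomials form a space $\mathcal V$ of dimension at most $C\Delta^dj^d$, which we equip with the supremum norm. Then
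\[
\|\sigma\|_\HH\le2\|\sigma\|_{\mathcal V^*}+2^{1-j}|\sigma|(M).
\]
Choose $j$ of order $\log(2/\eta)$ and cover the unit ball of $\mathcal V^*$ by the volume bound.

(b) For $\beta\in\Omega$ and $y\in M$ let
\[
I_{\beta,y}(z)=\int\exp\{2\lambda(z-z_0)\cdot(y'-y)\}\beta(dy').
\]
On $M$ the exponent lies in $[-\Delta,\Delta]$. Passing to the complex neighborhood changes it by at most $1/2$ in modulus. There we have $\re I_{\beta,y}\ge e^{-\Delta}/2$ and $|I_{\beta,y}|\le2e^\Delta$. For a suitable $\beta$, the first function in (b) equals $-\log I_{\beta,z_0}$. The function $G(\cdot,y)e^\varphi$ is a constant multiple of $1/I_{\beta,y}$. In particular $\gamma(z,y)=\gamma(z_0,y)/I_{\beta,y}(z)$.

(c) By the same representation, replacing $\mu$ with $\mu'$ changes $\T_\mu\T_\nu g(y)$ by
\[
\log\la1/I_{\beta,y},\mu\ra-\log\la1/I_{\beta,y},\mu'\ra ,
\]
which is at most $2e^{2\Delta}\|\mu-\mu'\|_\HH$ in absolute value. The map $\T_\mu\T_\nu$ contracts $\osc$ by $\tau^2$, and $(1-\tau^2)^{-1}\le e^\Delta$. Summing the geometric series proves the claim for the fixed point and for the driven recursion.
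\end{proof}

\subsection{Proof of Theorem \ref{tmain}}

We apply Lemma \ref{lconc} to two classes, each time with $t=1/\delta$ and $\eta=1/\{8(B+2)\}$.

\emph{Step 1: uniqueness and local stability.} The first class consists of the functions
\[
\psi(\nu)=\re\la u,(I-\zeta Q^\mu_\nu)^{-1}u\ra_{L^2(\mu)},
\]
where $\mu\in\Omega$, $|\zeta|\le\rho$ and $u$ is a complex unit vector in $L^2_0(\mu)$. As $\re(1-z)^{-1}\ge1/2$ for $|z|<1$, they take values in $[1/2,2L]$.

Put $\tilde u(y)=\int\gamma(z,y)u(z)\mu(dz)$. Let $\tilde Q$ be the operator on $L^2_0(\nu)$ with kernel $\int\gamma(z,y)\gamma(z,y')\mu(dz)$. It has the same nonzero spectrum as $Q^\mu_\nu$, and
\[
\psi(\nu)=1+\re\la\tilde u,\zeta(I-\zeta\tilde Q)^{-1}\tilde u\ra_{L^2(\nu)} .
\]
By Lemma \ref{lcov}(c) and the normalization $\int\gamma(z,\cdot)d\nu=1$, the density $\gamma$ is $e^{C\Delta}$-Lipschitz in $\mu$ in the supremum norm. By Lemma \ref{lcov}(b), $\tilde u$ and $\tilde Q$ are then $e^{C\Delta}$-Lipschitz in $(\mu,u\mu)$. The inverse is bounded by $2L$, so $\psi$ is $e^{C\Delta}$-Lipschitz in $(\mu,u\mu,\zeta)$, uniformly in $\nu$. Lemma \ref{lcov}(a) gives $\log\NN\le C\Delta^{2d+1}$.

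For small $c$ the hypothesis implies $2L\theta\le1/8$. With probability at least $1-e^{-1/\delta}$ we then have $\Lambda\psi\ge1/4$ for the whole class. Taking $\zeta=1$ and using (\ref{hess}), we find as in Theorem \ref{tdet}(i) that there is exactly one stationary point $\mu^*=\hat\mu$. At this point $H(\zeta)$ is invertible with $\|H(\zeta)^{-1}\|\le4$ for $|\zeta|\le\rho$. Thus Lemma \ref{llin} holds with $r=\rho$ and $\Theta=e^{C\Delta}$.

\emph{Step 2: reaching the basin of attraction.} Let $T=\lceil C_1L\Delta^2\rceil$, where $C_1\ge1$ depends only on $B$ and is fixed in Step 3. The second class consists of the functions $\Psi$ obtained from all $(\mu^*,\mu^1,\ldots,\mu^T)\in\D^{T+1}$. Up to a term that does not depend on $\nu$,
\[
\Psi(\nu)=\sum_{k=1}^T\rho^k\la(1+3\Delta)v^k-3\Delta v^{k-1},\mu^k-\mu^*\ra,\qquad v^0:=\lambda\|\cdot-z_0\|^2-\varphi^* .
\]
By Lemma \ref{lcov}(b) and (c), this sum is Lipschitz in the $T+1$ measures, uniformly in $\nu$, with constant $T\rho^Te^{C\Delta}\le e^{CC_1\Delta}$. Hence $\log\NN\le C_2L\Delta^{2d+3}$, where $C_2$ depends on $d$, $B$ and $C_1$. For the resulting $\theta$,
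\[
\theta L\Delta^3\le(B+4)\delta L\Delta^3+(B+2)C_2(\delta L\Delta^{d+3})^2 .
\]
This is as small as we wish when the constant $c$ in the theorem is small. So with probability at least $1-e^{-1/\delta}$ the hypothesis of Lemma \ref{lclose} holds for every member of the class. In particular it holds for the member given by $\hat\mu$ and the actual iterates. This proves (\ref{geo}) for $k\le T$ and gives $|v^T|\le e^{C\Delta}\rho^{-T/2}$.

\emph{Step 3: later iterates.} The constants in Lemmas \ref{lclose} and \ref{llin} do not depend on $T$, and $\rho^{-T}\le e^{-C_1\Delta/24}$. For large $C_1$ we therefore have $|v^T|\le(\rho-1)/\Theta^2$. By (F3),
\[
J^k\le\tfrac14\{\osc\log(\mu^k/\hat\mu)\}^2\le\tfrac14B^2|v^k|^2 .
\]
Lemma \ref{llin} now gives $J^{T+k}\le e^{C\Delta}\rho^{-T-2k}\le\rho^{-(T+k)/2}$, again for large $C_1$. This is (\ref{geo}) for the remaining indices. \qed

\subsection{Proof of Theorem \ref{tacc}}

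Let $\Xi_0$ be the supremum of $\osc\{(\Lambda-P)\varphi^\mu_\nu\}$ over $\mu\in\Omega$, where $\Lambda-P$ acts on $\nu$ and the oscillation is over $M$. Let $\Xi_T$ be the corresponding supremum for the functions $\varphi^k$ in (\ref{driven}), over $k\le T$ and all driving sequences.

Both are suprema of $(\Lambda-P)\psi$ over functions of the form $\psi(\nu)=\varphi(z)-\varphi(z')$. These satisfy $\osc\psi\le\Delta$ by (F1). Modulo constants they are $C\Delta/D$-Lipschitz in $(z,z')$. By Lemma \ref{lcov}, their covering numbers at radius $\eta\le1$ satisfy
\[
\log\NN\le C(T+1)\Delta^d\{\Delta+\log(1/\eta)\}^{d+1}.
\]
By (AP), the mean of $(\Lambda-P)\psi$ is at most $\delta\Delta$. By Hoeffding's inequality, the centered process is subgaussian for the seminorm $(\sum_iw_i^2)^{1/2}\osc$, and $\sum_iw_i^2\le B\delta^2$. Dudley's entropy bound and the bounded differences inequality \citep{blm} give, for each $T\ge0$, with probability at least $1-e^{-t}$,
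\begin{equation}\label{xi}
\Xi_T^2\le C\delta^2\Delta^2\{(T+1)\Delta^{2d+1}+t\}.
\end{equation}

Put $f^\mu_\nu=\log\mu+\varphi^\mu_\nu$. The functions $Pf^{\mu_P}_\nu$ and $\Lambda f^{\hat\mu}_\nu$ are constant. The couplings $\pi^{\hat\mu}_\nu$ and $\pi_\nu^{\mu_P}$ have the same second marginal, so
\[
\la f^{\hat\mu}_\nu-f^{\mu_P}_\nu,\hat\mu-\mu_P\ra=J(\pi^{\hat\mu}_\nu,\pi^{\mu_P}_\nu)\ge J(\hat\mu,\mu_P).
\]
Integrating against $P$ and using (F3),
\[
J(\hat\mu,\mu_P)\le\la(P-\Lambda)\varphi^{\hat\mu}_\nu,\hat\mu-\mu_P\ra\le\tfrac12\Xi_0J(\hat\mu,\mu_P)^{1/2}.
\]
With (\ref{xi}) this proves (\ref{acc1}).

For (\ref{acc2}), apply Lemma \ref{ldis} with $\mu^*=\mu_P$ and with the iterates as driving sequence. The function $Pu^0$ is constant, and $Pu^k=(P-\Lambda)\varphi^k$ modulo constants for $k\ge1$. By (F3),
\[
Ps^k\le\tfrac72\Delta\Xi_T(J^k)^{1/2}\le\tfrac12J^k+7\Delta^2\Xi_T^2 .
\]
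Summing Lemma \ref{ldis} over $k$ and integrating against $P$ gives
\[
\tfrac12\sum_{k=1}^TJ^k\le4B\Delta^2+7T\Delta^2\Xi_T^2 .
\]
Convexity of $J$ and (\ref{xi}) complete the proof. \qed

\subsection{Proof of Theorem \ref{tloc}}\label{ploc}

The normalized moments $h^{-j}\hat m_j$ converge in probability, and the limit of $h^{-2}(\hat m_0\hat m_2-\hat m_1^2)$ is positive. So there is a constant $B_0$ such that, with probability tending to one,
\[
\sum_i|w_i|\le B_0,\qquad\max_i|w_i|\le B_0/(nh)=B_0h^4 .
\]
Moreover $\sum_iw_i(X_i-x)=0$, and $w_i=0$ if $|X_i-x|>h$.

Condition on such a design, so that $P_i=p(X_i,\cdot)P_0$. Taylor's formula gives $\sum_iw_ip(X_i,\nu)=p(x,\nu)+O(h^2)$, uniformly in $\nu$. Since $p\ge0$, we also have for $|s|\le h$
\[
p(x+s,\nu)\le p(x+s,\nu)+p(x-s,\nu)=2p(x,\nu)+O(h^2).
\]
Thus (WT) and (AP) hold with $B=2B_0$ and with $\delta$ a constant multiple of $h^2=n^{-2/5}$. Part (i) follows from Theorem \ref{tmain} and Proposition \ref{pL}, and part (iii) from (\ref{acc1}).

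For (ii) take the setting of Section \ref{ex1}. Let $X$ be uniform, and given $X=x$ let $\nu=\nu^-$ with probability $x^2/2$ and $\nu=\nu^+$ otherwise. This model satisfies (CD). Put $\kappa_j=\int_0^1s^jK(s)ds$. At $x=0$ the total weight on $\nu^-$ has conditional mean
\[
\frac12\sum_iw_iX_i^2=\frac{h^2}2\,\frac{\kappa_2^2-\kappa_1\kappa_3}{\kappa_0\kappa_2-\kappa_1^2}\,(1+o_p(1)).
\]
The ratio of moments is strictly negative by the Cauchy--Schwarz inequality. The conditional variance is at most $h^2\sum_iw_i^2=O_p(h^6)$. So the total weight on $\nu^-$ is $-N'$, where $n^{2/5}N'$ converges in probability to a positive constant. If $\lambda D^2\ge(\frac25+\epsilon)\log n$, then $N'\sinh^2(\lambda D^2/2)\to\infty$ in probability, and Section \ref{ex1} applies. \qed

\subsection{Proof of Theorem \ref{tglob}}

Put $s(X)=1+(X-EX)(x-EX)/\Var X$. Then $q_x(\nu)=E\{s(X)|\nu\}$, which for fixed $\nu$ equals $E\{s(X)p(X,\nu)\}$. As $X$ is bounded, $\max_i|nw_i-s(X_i)|=O_p(n^{-1/2})$. As $p$ is bounded, a variance bound and Fubini's theorem give
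\[
\int\Big|\sum_iw_ip(X_i,\nu)-q_x(\nu)\Big|P_0(d\nu)=O_p(n^{-1/2}).
\]
With probability tending to one, $n\max_i|w_i|$ is bounded by a constant. In case (i) it follows that $\sum_i|w_i|p(X_i,\cdot)\le Bq_x$ for a constant $B$. Conditionally on the design, (WT) and (AP) thus hold with $\delta=O_p(n^{-1/2})$. Theorems \ref{tmain} and \ref{tacc} and Proposition \ref{pL} give (i).

For (ii) use Section \ref{ex1}, with $\nu_i'=\nu^-$ if $q_x(\nu_i)<0$ and $\nu_i'=\nu^+$ otherwise. The total weight on $\nu^-$ converges in probability to $E\{s(X);\,q_x(\nu)<0\}=-E\max(-q_x(\nu),0)$. \qed

\subsection{Proof of Corollary \ref{cW}}

If the first marginal of $\pi\in\Pi(\mu,\nu)$ is carried by the grid, then
\[
\KL(\mu|\omega)+\KL(\pi|\mu\otimes\nu)=\KL(\pi|\omega\otimes\nu)\in[0,\log m].
\]
Comparing $\mu_P$ with a minimizer of $V$ rounded to the grid gives $V(\mu_P)-\min V\le\lambda^{-1}\log m+2Dr$. By (\ref{acc2}),
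\[
J(\bar\mu^T,\mu_P)=O_p(\lambda^{-2}+\delta_n^2\lambda^{2d+9})=O_p(\lambda^{-2}).
\]
The function $V$ is $D^2$-Lipschitz in total variation, so Pinsker's inequality yields the first claim. The second follows because $V$ is continuous on the compact space $(\Omega,W_2)$. \qed

\section{Concluding Remarks}

Negative regression weights are compatible with the standard Sinkhorn barycenter iteration as long as the signed mixture of the response laws is close to a probability law. For arbitrary responses, local linear fits tolerate $\lambda D^2$ up to $\frac25\log n$, and this constant is sharp. The transition concerns uniqueness and exact optimization. By Theorem \ref{tacc}, fixed points and averaged iterates remain accurate for polynomially growing $\lambda$. We do not claim that the transition caused the particular numerical failures seen by \citet{fm}, where finite precision may also play a role.

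The powers of $\Delta$ and the rate in Corollary \ref{cW} have not been optimized. For global fits with nearly noiseless responses, $q_x$ can be negative even inside the range of the design. Theorem \ref{tglob}(ii) shows that a guarantee for weak penalties must then use the geometry of the responses. Finding a natural condition of this kind remains open.

\end{document}
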